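# HOW MANY RANKINGS OF THE INDIVIDUALS CAN BE EQUITABLY EFFICIENT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equitably efficient solution with distinct outcomes ranks the individuals from the worst off to the best off. We show that a convex problem with $m\ge2$ criteria displays at most $m!/2$ such rankings, and that a linear problem of polynomial size attains this bound. Equality holds exactly when, for some linear order of the individuals, the rankings are those in which the worst off precedes the best off. This description is stable, with a linear error bound whose constant is independent of $m$. Solutions in which no outcome deviates from the mean by more than $1/r$ of the total excess over the mean, where $r\ge2$, display only a fraction $O(\log^3r/r)$ of all rankings. For $r<\lfloor m/2\rfloor$ this is sharp up to the logarithmic factor.

**Keywords:** Multiple criteria, equitable efficiency, Lorenz dominance, rankings.

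## 1. INTRODUCTION

An impartial decision maker does not care who receives which outcome, but the individuals do. Two decision makers who are both impartial and averse to inequality may choose different solutions of one allocation problem, and so put the individuals in different orders. This paper determines how far such choices can disagree.

Consider the problem

$$\min\{(f_1(x),\dots,f_m(x)) : x\in Q\},\qquad m\ge2, \tag{1}$$

where $f_i(x)$ is the outcome for individual $i\in I=\{1,\dots,m\}$. The problem is *convex* if $Q$ and all the $f_i$ are convex. It is *linear* if $Q$ is a polyhedron and the $f_i$ are linear.

Let $\bar\theta_k(y)$ be the sum of the $k$ largest coordinates of $y$. Following Kostreva and Ogryczak [1, Cor. 2.1], $y'$ *equitably dominates* $y$ if $\bar\theta_k(y')\le\bar\theta_k(y)$ for all $k$, with at least one strict inequality. A solution $x\in Q$ is *equitably efficient*, and $f(x)$ is *equitably nondominated*, if no vector of $f(Q)$ equitably dominates $f(x)$.

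**DEFINITION 1.1:** A *ranking* is a permutation $\sigma=(\sigma_1,\dots,\sigma_m)$ of $I$. A vector $y$ *has ranking* $\sigma$ if $y_{\sigma_1}>\dots>y_{\sigma_m}$. It is *consistent* with $\sigma$ if the corresponding weak inequalities hold. We write $\mathcal R$ for the set of rankings of the equitably nondominated vectors of (1).

Rankings also matter for computation, because equitable optimization becomes ordinary weighting once the ranking is known. We use one direction of this fact [1, Prop. 4.8]:

> **(W)** In a linear problem, suppose that a positive vector $w$ and an attainable vector $y$ have the same ranking, and that $y$ minimizes $w\cdot y$ over $f(Q)$. Then $y$ is equitably nondominated.

It is observed in [1] that, for $m=2$, all equitably efficient solutions are consistent with one ranking. Example 4.1 there exhibits two rankings for $m=4$. Later work treats nonlinear problems, scalarizations, and the division of the criterion space into $m!$ sectors [2–4]. Gupta, Moondra and Singh [5] bound the number of coordinate orders needed to minimize ordered norms over sparsified covering polyhedra with few constraints. To our knowledge, the largest possible size of $\mathcal R$ has not been studied. Pareto-optimality alone imposes no restriction: the Pareto set of the simplex $\{y\ge0:\sum y_i=1\}$ displays all $m!$ rankings.

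Section 2 characterizes the sets of rankings that can occur together in a convex problem and derives the bound $m!/2$. Section 3 attains it with a linear problem of polynomial size. Section 4 describes all extremal and nearly extremal sets. Section 5 bounds the number of rankings when inequality is spread over many individuals.

## 2. ADMISSIBLE SETS OF RANKINGS

Let $\mathbf 1$ be the all-ones vector and $V=\{v\in\mathbb R^m:\sum v_i=0\}$. Every $y$ is uniquely of the form $t\mathbf 1+v$ with $v\in V$. We call $v$ the *deviation vector* of $y$.

Let $C_\sigma$ be the set of vectors in $V$ with ranking $\sigma$, and let $\bar\sigma$ be the reverse of $\sigma$. Put $\sigma[k]=\{\sigma_1,\dots,\sigma_k\}$ and

$$\omega(\sigma,k)=\sum_{i\in\sigma[k]}e_i-\frac km\mathbf 1,\qquad 1\le k<m.$$

The cone $C_\sigma$ consists of the combinations of these $m-1$ vectors with strictly positive coefficients. For $v\in V$ we have

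$$v\cdot\omega(\sigma,k)=\sum_{i\in\sigma[k]}v_i,\qquad \omega(\sigma,k)\cdot\omega(\tau,l)=|\sigma[k]\cap\tau[l]|-\frac{kl}m. \tag{2}$$

**DEFINITION 2.1:** A set $S$ of rankings is *admissible* if there are vectors $u^\sigma,v^\sigma\in C_\sigma$ and distinct numbers $t(\sigma)$, for $\sigma\in S$, such that

$$u^\sigma\cdot v^\tau>0\quad\text{whenever }t(\tau)\le t(\sigma). \tag{3}$$

These data form a *certificate* for $S$.

It suffices to verify (3) with vectors in the closed cones and with numbers that need not be distinct. An arbitrarily small perturbation then gives a certificate.

**PROPOSITION 2.1:** *Let $y=t\mathbf 1+v$, with $0\ne v\in V$, be equitably nondominated in a convex problem. There is $u\in V$ such that $u$ and $v$ are consistent with a common ranking, and $u\cdot v'>0$ for every attainable $t'\mathbf 1+v'$ with $v'\in V$ and $t'\le t$.*

*Proof:* The set $A^+=f(Q)+\mathbb R^m_+$ is convex, and none of its elements equitably dominates $y$. Hence the convex sets

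$$B=\{v'\in V: t'\mathbf 1+v'\in A^+\text{ for some }t'\le t\},$$
$$O=\{z\in V:\bar\theta_k(z)<\bar\theta_k(v)\text{ for }1\le k<m\}$$

are disjoint. Since $\bar\theta_k(v)>0$ for $k<m$, the set $O$ contains $\lambda\tilde v$ for every $0\le\lambda<1$ and every rearrangement $\tilde v$ of $v$. Separating $B$ from $O$ gives $0\ne u\in V$ with $u\cdot v'\ge u\cdot\tilde v$ for all $v'\in B$ and all such $\tilde v$.

Take $v'=v$ and let $\tilde v$ arise from a transposition. This gives $(u_i-u_j)(v_i-v_j)\ge0$ for all $i,j$, so $u$ and $v$ are consistent with a common ranking $\sigma$. Finally, for $v'\in B$,

$$m\,u\cdot v'\ge m\,u\cdot v=\sum_{i<j}(u_i-u_j)(v_i-v_j)\ge(u_{\sigma_1}-u_{\sigma_m})(v_{\sigma_1}-v_{\sigma_m})>0.\qquad\square$$

The converse uses rapidly growing multipliers, an idea familiar from Afriat's theorem on revealed preference [6].

**PROPOSITION 2.2:** *Let $u^i,v^i\in V$, $i=1,\dots,N$, have Euclidean norm at most $1$, with $u^i\cdot v^j\ge\kappa>0$ for $j\le i$. Put $M=5/\kappa$, $\lambda=M^{-N}/(2m)$ and*

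$$y^i=3\lambda i\,\mathbf 1+M^{-i}v^i,\qquad w^i=\tfrac1m\mathbf 1+\lambda M^iu^i.$$

*Then all coordinates of $w^i$ are at least $1/(2m)$, and $w^i\cdot(y^j-y^i)\ge\lambda$ for $j\ne i$.*

*Proof:* The first claim is immediate. For the second,

$$\lambda^{-1}w^i\cdot(y^j-y^i)=3(j-i)+M^{i-j}u^i\cdot v^j-u^i\cdot v^i.$$

If $j>i$, this is at least $3-1-1=1$. If $j=i-d$ with $d\ge1$, it is at least $5^d-3d-1\ge1$. $\square$

**COROLLARY 2.1:** *For every convex problem, $\mathcal R$ is admissible. Conversely, every admissible set is contained in the set $\mathcal R$ of some linear problem.*

*Proof:* For each $\sigma\in\mathcal R$ choose any equitably nondominated vector $t(\sigma)\mathbf 1+v^\sigma$ with $v^\sigma\in C_\sigma$. Proposition 2.1 supplies vectors $u^\sigma$ satisfying (3). The deviation vectors $v^\sigma$ need no perturbation.

Conversely, list a certificate in order of increasing $t$, scale its vectors and apply Proposition 2.2. Take the attainable set $\operatorname{conv}\{y^1,\dots,y^N\}$. By (W), every $y^i$ is equitably nondominated. $\square$

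**COROLLARY 2.2:** *Two rankings $\sigma,\tau$ form an admissible set if and only if $|\sigma[k]\cap\tau[l]|>kl/m$ for some $k,l$.*

*Proof:* If there are no such $k,l$, then (2) shows that all products between $C_\sigma$ and $C_\tau$ are nonpositive. Otherwise use $u^\sigma=v^\sigma=\omega(\sigma,k)$ and $u^\tau=v^\tau=\omega(\tau,l)$. $\square$

Thus the excluded pairs are those that are negatively quadrant dependent in the sense of Lehmann [7].

**COROLLARY 2.3:** *An admissible set contains no pair $\sigma,\bar\sigma$. Hence $|\mathcal R|\le m!/2$ for every convex problem. Moreover, such a problem has a set of at most $m!/2$ rankings with one of which every equitably nondominated vector is consistent, even if it has ties.*

*Proof:* We have $|\sigma[k]\cap\bar\sigma[l]|=\max(0,k+l-m)\le kl/m$, which proves the first two claims. For the last, assign to each nonconstant equitably nondominated vector the common ranking given by Proposition 2.1. Choosing one vector for each assigned ranking shows that these rankings form an admissible set. Constant vectors are consistent with every ranking. $\square$

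For $m=2$ this recovers the observation of [1].

## 3. GENERATION OF MANY RANKINGS

**PROPOSITION 3.1:** *For $1\le k<m$, the set $S_k=\{\sigma:\sigma_m>\max\sigma[k]\}$ has $m!/(k+1)$ elements and is admissible. Its certificate can have every $v^\sigma$ arbitrarily close to $\omega(\sigma,k)$.*

*Proof:* The count follows by symmetry among the $k+1$ positions involved. Put

$$t(\sigma)=\max\sigma[k],\qquad v^\sigma=\omega(\sigma,k),\qquad u^\sigma=\omega(\sigma,m-1)=\tfrac1m\mathbf 1-e_{\sigma_m}.$$

If $t(\tau)\le t(\sigma)$, then $\sigma_m\notin\tau[k]$, so $u^\sigma\cdot v^\tau=k/m>0$. $\square$

The case $k=1$ shows that the bound $m!/2$ is attained for every $m$.

*Example 3.1:* Let the attainable set be the segment $y(s)=(12-7s,\,6s,\,2+2s)$, $0\le s\le1$. Along it, $\bar\theta_3=14+s$ strictly increases and $\bar\theta_2=\max(14-5s,12-s)$ strictly decreases. Every point is therefore equitably nondominated. The values $s=0,\frac34,1$ give the rankings $(1,3,2)$, $(1,2,3)$, $(2,1,3)$, which form $S_1$. $\square$

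Corollary 2.1 uses one decision variable for each ranking. Far fewer are needed.

**PROPOSITION 3.2:** *For every $m\ge2$ there is a linear problem with $\mathcal R=S_1$ that has $O(m^3\log m)$ variables and constraints, and rational data of length polynomial in $m$.*

*Proof:* Assume $m\ge3$, the other case being trivial. We first construct one point for each possible pair $(\sigma_1,\sigma_m)$. We then replace it by a small polytope displaying all orders of the remaining individuals.

*The points.* Number the $N=\binom m2$ pairs $(a,b)$, $a<b$, lexicographically. Put $p_a=e_a-\frac1m\mathbf 1$ and $\gamma=1/(4m)$. For the $i$-th pair let

$$u^i=(\gamma p_a-p_b)/2,\qquad v^i=(p_a-\gamma p_b)/2.$$

If $j\le i$, the first entry of the $j$-th pair differs from $b$. Hence

$$4u^i\cdot v^j\ge 1/m-2\gamma/m-\gamma^2\ge1/(2m).$$

Apply Proposition 2.2 with $\kappa=1/(8m)$. In both $y^i$ and $w^i$, coordinate $a$ is the largest, coordinate $b$ is the smallest, and the others are equal. The gaps between these three levels are at least $\lambda/4$. Also $\|y^i\|_\infty\le1$.

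*The small polytope.* Put $h=\lceil\log_2m\rceil$, $n=(m-2)h$ and $\varepsilon=1/(8m)$. With $x_0=0$, consider the Klee–Minty cube

$$K=\{x\in\mathbb R^n:\varepsilon x_{j-1}\le x_j\le1-\varepsilon x_{j-1},\ j=1,\dots,n\}.$$

All its vertices appear in one planar projection [8]. We verify the form of this fact that we need. For $q(x)=\sum_j\varepsilon^{2(n-j)}(x_j-\varepsilon x_{j-1})$, telescoping gives

$$q(x)-x_n^2=\sum_j\varepsilon^{2(n-j)}(x_j-\varepsilon x_{j-1})(1-\varepsilon x_{j-1}-x_j).$$

So $q(x)\ge x_n^2$ on $K$, with equality exactly at the vertices. A vertex can be recovered backwards from its last coordinate, since its $j$-th lower bound is tight exactly when $x_j<1/2$. Hence each vertex $x^*$ is the unique minimizer of $q(x)-2x_n^*x_n$ over $K$.

Put $z_s(x)=\sum_{j=1}^h2^{j-1}x_{(s-1)h+j}$ for $s=1,\dots,m-2$. Each zero-one vector is within $\varepsilon$ of a vertex in the maximum norm. At a suitable vertex, the $z_s$ are therefore within $1/4$ of any prescribed integers in $\{0,\dots,m-1\}$. In particular, they take every strict order.

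*Assembly.* Put $\eta=\lambda/20$ and $\delta=\lambda/(100m^2)$. For the $i$-th pair $(a,b)$ define a linear map $G^i:\mathbb R^n\to\mathbb R^m$ as follows. The coordinates other than $a,b$ are $z_1(x),\dots,z_{m-2}(x)$. Coordinate $a$ is $x_n$. Coordinate $b$ is determined by $w^i\cdot G^ix=\eta q(x)$.

On $K$ we have $0\le z_s<2m$ and $0\le q\le2$. The coordinates of $w^i$ sum to $1$ and are at least $1/(2m)$. Thus $\|G^ix\|_\infty\le5m^2$, and so $\|\delta G^ix\|_\infty\le\lambda/20$. Take the attainable set

$$A=\operatorname{conv}\bigcup_{i=1}^N(y^i+\delta G^iK).$$

Let $\sigma\in S_1$, and let $(a,b)=(\sigma_1,\sigma_m)$ be the $i$-th pair. Choose a vertex $x^*$ for which $y^*=y^i+\delta G^ix^*$ has ranking $\sigma$. The vector $w=w^i-2\eta x_n^*e_a$ is positive and consistent with $\sigma$.

On the $i$-th piece of the union, $w\cdot y$ equals a constant plus $\delta\eta(q(x)-2x_n^*x_n)$, so it is uniquely minimized at $y^*$. On any other piece,

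$$w\cdot(y-y^*)\ge\lambda-4\eta-\lambda/10>0.$$

Thus $y^*$ is the unique minimizer over the polytope $A$. It remains so when $w$ is slightly perturbed to have ranking $\sigma$. By (W), $S_1\subseteq\mathcal R$, and Corollary 2.3 gives equality.

Finally, the usual disjunctive formulation [9] represents $A$ as the image of

$$\Big\{(\xi_i,x^i)_{i\le N}:\ \xi_i\ge0,\ \sum_i\xi_i=1,\ \varepsilon x^i_{j-1}\le x^i_j\le\xi_i-\varepsilon x^i_{j-1}\Big\}$$

under the linear map $\sum_i(\xi_iy^i+\delta G^ix^i)$. It has $O(Nn)$ variables and constraints, and all its coefficients have polynomial length. $\square$

## 4. STRUCTURE OF LARGE SETS OF RANKINGS

For a strict linear order $\lhd$ on $I$, put

$$S_\lhd=\{\sigma:\sigma_1\lhd\sigma_m\}.$$

These sets are the relabellings of $S_1$. We show that every admissible set of size close to $m!/2$ is close to one of them. The proof first reduces a ranking to its two ends, and then finds the order $\lhd$.

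Call a permutation $\pi$ of the positions $1,\dots,m$ *mild* if

$$|\{i\le k:\pi(i)\le l\}|\ge kl/m\quad\text{for all }k,l.$$

Write $\sigma\pi=(\sigma_{\pi(1)},\dots,\sigma_{\pi(m)})$. Taking complements in Corollary 2.2 gives, for every admissible $S$,

$$\sigma\in S\text{ and }\pi\text{ mild}\quad\Longrightarrow\quad\overline{\sigma\pi}\notin S. \tag{4}$$

**PROPOSITION 4.1:** *Every permutation fixing $1$ and $m$ is a product of at most $35$ mild permutations.*

*Proof:* An involution is mild if, for all $k\le l$, at most $k(m-l)/m$ of its transpositions $(i,j)$ satisfy $i\le k$ and $j>l$. We call these transpositions *crossing*. In particular, $(k,k+1)$ is mild for $2\le k\le m-2$. For $m\le8$, at most $15$ such factors suffice.

Let $m\ge9$. Put $h=\lfloor m/2\rfloor$, $L=\{2,\dots,h\}$ and $U=\{h+1,\dots,m-1\}$. All permutations below fix $1$ and $m$.

Given an involution supported on $\{2,\dots,h+1\}$, list its transpositions by their smaller entries and deal them alternately to two involutions. Each of the two has at most $\lceil(k-1)/2\rceil\le k/2$ crossing transpositions, and has none unless $l\le h$. Both are therefore mild. Every permutation of a set is a product of two involutions of that set, and mildness is preserved under conjugation by $i\mapsto m+1-i$. Hence every permutation preserving $L$ and $U$ is a product of at most $8$ mild ones.

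Next put $p=\lceil m/4\rceil$ and $J=\{p+1,\dots,m-p\}$. Every involution supported on $J$ is mild. Indeed, with $x=\min(k,m-l)$, its number of crossing transpositions is at most

$$\max(0,x-m/4)\le x^2/m\le k(m-l)/m.$$

The set $J$ contains at least $h-p$ elements of each of $L$ and $U$. Also $3(h-p)\ge h-1$, because $3p\le m\le2h+1$.

For a given $\pi$, let $d=|\pi(L)\cap U|=|\pi(U)\cap L|\le h-1$. Apply a permutation preserving $L$ and $U$ to move $\min(d,h-p)$ elements of each of these two sets into $J$. Then exchange them by an involution on $J$. After three such rounds, $d=0$. So $\pi$ is a product of four permutations preserving $L$ and $U$ and three mild involutions. This gives at most $4\cdot8+3$ factors. $\square$

**DEFINITION 4.1:** A triple $(a,b,c)$ of distinct individuals is *witnessed* in $S$ if $S$ contains two rankings of the form

$$\sigma=(a,c,x_3,\dots,x_m),\qquad\tau=(x_m,\dots,x_3,a,c),\qquad x_m=b. \tag{5}$$

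**PROPOSITION 4.2:** *Let $S$ be admissible.*

*(i) If $(a,b,c)$ is witnessed, no ranking in $S$ begins with $c$ and ends with $a$.*

*(ii) If some ranking in $S$ begins with $c$, the arcs $(a,b)$ for which $(a,b,c)$ is witnessed form no directed cycle.*

*Proof:* Fix a certificate and a pair (5) in $S$. We claim that

$$\rho,\rho'\in S,\ \ \rho_m=a,\ \ \rho'_1=c\quad\Longrightarrow\quad t(\sigma)\text{ lies strictly between }t(\rho)\text{ and }t(\rho'). \tag{6}$$

Put $(g,g')=(v^\sigma,u^\tau)$ if $t(\sigma)<t(\tau)$, and $(g,g')=(u^\sigma,v^\tau)$ otherwise. In both cases $g\cdot g'>0$.

The vector $-g'$ has ranking $(c,a,x_3,\dots,x_m)$. It is thus a positive combination of $e_c-\frac1m\mathbf 1$ and the vectors $\omega(\sigma,l)$, $l\ge2$. Since $g\cdot\omega(\sigma,l)>0$, the inequality $g\cdot(-g')<0$ forces $g_c<0$. As $g\in C_\sigma$, it follows that $g_i<0$ for all $i\ne a$. Exchanging the roles of $g$ and $-g'$ gives $g'_i>0$ for all $i\ne c$. Therefore, for $z\in C_\rho$ and $z'\in C_{\rho'}$,

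$$z\cdot g=\sum_{i\ne a}g_i(z_i-z_a)<0,\qquad z'\cdot g'=\sum_{i\ne c}g'_i(z'_i-z'_c)<0.$$

By (3), these inequalities imply $t(\rho)<t(\sigma)<t(\tau)<t(\rho')$ in the first case, and the reverse chain in the second. This proves (6).

Taking $\rho=\rho'$ gives (i). For (ii), fix $\rho'\in S$ beginning with $c$, and choose a pair (5) for each arc of a supposed cycle. The ranking $\sigma$ chosen for one arc can serve as $\rho$ for the next. By (6), $|t(\sigma)-t(\rho')|$ strictly decreases around the cycle, which is impossible. $\square$

We can now prove the main structural result. Its last step orders the individuals around a pivot, a device used for tournaments in [10].

**PROPOSITION 4.3:** *For every admissible set $S$ there is a linear order $\lhd$ such that*

$$|S\setminus S_\lhd|\le1400\,(m!-2|S|).$$

*Proof:* The case $m=2$ is trivial, so let $m\ge3$. Put $\Delta=m!-2|S|$. This is the number of rankings $\sigma$ such that neither $\sigma$ nor $\bar\sigma$ lies in $S$.

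*Reduction to a graph.* For mild $\pi$, (4) shows that at most $\Delta$ rankings $\sigma\in S$ have $\sigma\pi\notin S$. By Proposition 4.1, at most $35\Delta$ do so for any $\pi$ fixing $1$ and $m$.

Let $[a,b]$ be the class of the $(m-2)!$ rankings that begin with $a$ and end with $b$. Let $p_{ab}$ be the proportion of this class that lies in $S$. Averaging over $\pi$ gives

$$(m-2)!\sum_{a\ne b}p_{ab}(1-p_{ab})\le35\Delta.$$

Define a directed graph $T$ on $I$ by $a\to b$ if $p_{ab}>1/2$. Since $p_{ab}+p_{ba}\le1$, it has no opposite arcs. Let $S_T$ be the union of the classes of its arcs. As $\min(p,1-p)\le2p(1-p)$,

$$D:=|S\,\triangle\,S_T|\le70\Delta. \tag{7}$$

*Counting defects.* Let $\alpha(c)$ count the paths $a\to b\to c$ for which $(a,b,c)$ is not witnessed. Each such path gives $(m-3)!$ pairs (5) in $S_T$, each with a member outside $S$. A ranking belongs to at most two pairs of the form (5). Hence

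$$\sum_c\alpha(c)\le2D/(m-3)!.$$

The set of reverses of the members of $S$ is admissible, as one sees by negating the vectors of a certificate. Its graph is $T$ with all arcs reversed. Let $\beta(c)$ be the count $\alpha(c)$ for that set. It satisfies the same bound.

Let $\nu(c)$ count the vertices other than $c$ that are not adjacent to $c$. Then

$$(m-2)!\sum_c\nu(c)=m!-2|S_T|\le\Delta+2D. \tag{8}$$

For $d(c)=\alpha(c)+\beta(c)+(m-2)\nu(c)$ we conclude that

$$\sum_cd(c)\le(\Delta+6D)/(m-3)!. \tag{9}$$

*Finding the order.* Call $c$ a *pivot* if it has both an incoming and an outgoing arc. Then some member of $S$ ends with $c$ and some member begins with $c$.

Given a pivot $c$, delete from each path counted by $\alpha(c)$ or $\beta(c)$ the arc not incident to $c$. Also delete all arcs at the $\nu(c)$ vertices not adjacent to $c$. At most $d(c)$ arcs are removed. By Proposition 4.2(ii), no cycle remains among the in-neighbours of $c$. The same holds for the out-neighbours, by reversal. By Proposition 4.2(i), no remaining arc leads from an out-neighbour to an in-neighbour. The remaining graph is therefore acyclic, and a linear order $\lhd$ extending it satisfies

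$$|S\setminus S_\lhd|\le D+(m-2)!\,d(c).$$

If there are at least $m/3$ pivots, then by (7) and (9) one of them makes the right side at most $D+3(\Delta+6D)\le1333\Delta$.

Otherwise there are $k>m/3$ vertices that all lack incoming arcs, or all lack outgoing arcs. They are pairwise nonadjacent and $k\ge2$. So $\sum_c\nu(c)\ge k(k-1)\ge m^2/18$. Now (7) and (8) give $|S|\le m!/2\le9(\Delta+2D)\le1269\Delta$, and any order will do. $\square$

**COROLLARY 4.1:** *A convex problem has $|\mathcal R|=m!/2$ if and only if $\mathcal R=S_\lhd$ for some linear order $\lhd$. If $|\mathcal R|\ge(\frac12-\varepsilon)m!$, then $|\mathcal R\,\triangle\,S_\lhd|\le6000\,\varepsilon\,m!$ for some $\lhd$.*

*Proof:* Apply Proposition 4.3 and the identity $|\mathcal R\,\triangle\,S_\lhd|=2|\mathcal R\setminus S_\lhd|+m!/2-|\mathcal R|$. $\square$

The same identity shows that the distance from $\mathcal R$ to the nearest $S_\lhd$ is at least the deficit $m!/2-|\mathcal R|$. The two quantities therefore agree up to an absolute factor.

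## 5. WIDELY SPREAD INEQUALITY

In the extremal constructions, one individual accounts for nearly all the excess over the mean. We now show that some such concentration is needed to display any fixed positive fraction of the rankings.

**DEFINITION 5.1:** The *spread* of a nonconstant vector with deviation vector $v$ is $\|v\|_1/(2\|v\|_\infty)$. We write $\mathcal R_r$ for the set of rankings of equitably nondominated vectors with spread at least $r$.

The spread lies between $1$ and $m/2$. For $k\le m/2$, the vector $\omega(\sigma,k)$ has spread $k$.

Below, $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy. The standard entropy and concentration inequalities that we use can be found in [11]. In particular, Bernstein's inequality says that a sum of independent centred variables, each bounded by $b$ in absolute value and of total variance at most $s^2$, is at least $x>0$ with probability at most $\exp(-x^2/(2s^2+2bx/3))$.

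**PROPOSITION 5.1:** *For $0<\eta\le1/2$ there is a random pair $(\sigma,\tau)$ of rankings, each uniformly distributed, with the following properties.*

*(i) For every set $S$ of $\alpha\,m!>0$ rankings, the law of $\tau$ given $\sigma\in S$ has relative entropy at most $\eta\,(3+2\log\frac1\eta)\log\frac1\alpha$ with respect to the uniform law.*

*(ii) Let $v\in C_\rho$ have spread at least $r$. Given $\sigma=\rho$, the probability that $\sum_{i\in\tau[l]}v_i<0$ for some $l$ is at most $C\eta^{-1}e^{-c\eta r}$.*

*Proof:* Let $X_1,\dots,X_m$ be independent and uniform on $[-1,1]$, and let $B_i=\operatorname{sign}X_i$. Put

$$\psi(y)=\operatorname{sign}(y)\min\big(1,\sqrt{\eta/(1-|y|)}\big),\qquad |y|<1.$$

Independently for each $i$, generate $Y_i$ from $X_i$ as follows. With probability $\eta$, set $Y_i=X_i+B_i$. Otherwise, draw $Y_i$ from $(-1,1)$ with density $(1+B_i\psi)/2$. Let $\sigma$ and $\tau$ be the rankings of $X$ and $Y$. Each of these vectors has independent, identically distributed continuous coordinates, so both rankings are uniform.

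*(i)* Let $\mu_0$ be the uniform law on $[-1,1]$. For any law $\mu$ of $X_i$, let $\mu'$ be the resulting law of $Y_i$, and put $\beta=\mathbb E_\mu B_i$. The two ways of generating $Y_i$ have disjoint ranges. Bounding relative entropy by the $\chi^2$-divergence on the second range gives

$$\mathrm{KL}(\mu'\|\mu_0')\le\eta\,\mathrm{KL}(\mu\|\mu_0)+\beta^2\int_0^1\psi^2.$$

The integral equals $\eta(1+\log\frac1\eta)$, and Pinsker's inequality gives $\beta^2\le2\,\mathrm{KL}(\mu\|\mu_0)$. Thus

$$\mathrm{KL}(\mu'\|\mu'_0)\le\kappa\,\mathrm{KL}(\mu\|\mu_0),\qquad\kappa=\eta\,(3+2\log\tfrac1\eta).$$

Such inequalities extend to products [12]. Explicitly, condition throughout on $\sigma\in S$. This event depends only on $X$, and it gives $X$ relative entropy $\log(1/\alpha)$ with respect to $\mu_0^{\otimes m}$. Given $X_{<i}$, the variables $Y_i$ and $Y_{<i}$ are independent. Writing $\mathcal L$ for laws, convexity therefore yields

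$$\mathbb E\,\mathrm{KL}(\mathcal L(Y_i|Y_{<i})\|\mu_0')\le\mathbb E\,\mathrm{KL}(\mathcal L(Y_i|X_{<i})\|\mu_0')\le\kappa\,\mathbb E\,\mathrm{KL}(\mathcal L(X_i|X_{<i})\|\mu_0).$$

Sum over $i$ by the chain rule. Passing from $Y$ to $\tau$ cannot increase relative entropy, which proves (i).

*(ii)* Normalize $\|v\|_1=1$. Then $|v_i|\le1/r$, $\sum v_i^2\le1/r$ and $r\le m$. The number $n$ of positive $X_i$ is binomial and independent of $\sigma$. It lies in $[m/4,3m/4]$ except with probability at most $2e^{-m/8}$. Fix such an $X$ with ranking $\rho$.

The sequence $\bar\theta_k(v)$ is concave in $k$, vanishes at $k=0$ and $k=m$, and has maximum $1/2$. Hence

$$H:=\sum_{X_i>0}v_i=\bar\theta_n(v)\ge1/8.$$

For $0\le d\le1$ put $W(d)=\sum_{Y_i>1-d}v_i$ and $g(d)=\max(\eta,\sqrt{\eta d})$. Using $\sum v_i=0$ and $\sum B_iv_i=2H$, we obtain

$$\mathbb EW(d)=H\Big(\eta+(1-\eta)\int_{1-d}^1\psi\Big)\ge\frac{g(d)}{16},\qquad\operatorname{Var}W(d)\le\frac{\eta+d}r\le\frac{2g(d)^2}{\eta r}.$$

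Since $g(d)\ge\eta$, Bernstein's inequality gives $W(d)\ge g(d)/32\ge\eta/32$ except with probability $e^{-c\eta r}$.

Divide $[0,1]$ into $\lceil100/\eta\rceil$ equal intervals. For each interval, consider the sum of $|v_i|$ over those $i$ for which $1-Y_i$ lies in it. This sum has mean at most $\eta/100$ and variance at most $\eta/(100r)$. So it is at most $\eta/50$ except with probability $e^{-c\eta r}$. A union bound over the intervals and their endpoints shows that, except with probability $C\eta^{-1}e^{-c\eta r}$,

$$W(d)\ge\eta/32-\eta/50>0\quad\text{for all }d\in[0,1].$$

The indices with $Y_i>1$ come first in $\tau$, in decreasing order of $v_i$. Their partial sums form a concave sequence from $0$ to $W(0)>0$, and so are nonnegative. Hence $v$ has a nonnegative sum over every initial segment of $\tau$ on which $Y$ is positive.

Apply the same argument to $(-X,-Y,-v)$. With the same bound on the probability of failure, $v$ has a nonpositive sum over every final segment on which $Y$ is negative. Since $\sum v_i=0$, all initial sums are then nonnegative. $\square$

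**PROPOSITION 5.2:** *There is an absolute constant $C$ such that, for every convex problem and every $r\ge2$,*

$$|\mathcal R_r|\le C\,\frac{\log^3r}{r}\,m!.$$

*For $2\le r<\lfloor m/2\rfloor$, some linear problem has $|\mathcal R_r|\ge m!/(r+2)$.*

*Proof:* For the lower bound, apply Propositions 3.1 and 2.2 with $k=\lfloor r\rfloor+1\le m/2$. The deviation vectors obtained are positive multiples of vectors arbitrarily close to $\omega(\sigma,k)$, so their spread can be kept above $r$.

For the upper bound, we may assume that $\mathcal R_r$ is nonempty and, by enlarging $C$, that $r$ is large. The proof of Corollary 2.1 gives a certificate for $\mathcal R_r$ in which every $v^\sigma$ has spread at least $r$. Write $\lceil|\mathcal R_r|/2\rceil=\alpha\,m!$. Let $S$ consist of the $\alpha\,m!$ rankings with the smallest values of $t$. Let $F$ consist of the reverses of the $\alpha\,m!$ rankings with the largest values.

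If $\sigma\in S$ and $\tau\in F$, then $-u^{\bar\tau}\in C_\tau$ has a negative product with $v^\sigma$. By (2), some initial sum of $v^\sigma$ along $\tau$ is negative. Take $\eta=C_1\log r/r$ with a sufficiently large absolute constant $C_1$. Proposition 5.1(ii) then gives

$$p:=\mathbb P(\tau\in F\mid\sigma\in S)\le1/(2r).$$

If $\alpha\le1/r$, we are done. Otherwise $p\le\alpha/2$, whereas $F$ has uniform probability $\alpha$. The relative entropy in Proposition 5.1(i) is at least that between two Bernoulli laws with parameters $p$ and $\alpha$. This is at least $(\alpha-p)^2/(2\alpha)\ge\alpha/8$. Therefore

$$\alpha\le8\eta\,(3+2\log\tfrac1\eta)\log r\le C\log^3r/r.$$

As $|\mathcal R_r|\le2\alpha\,m!$, the bound follows. $\square$

## 6. CONCLUSIONS

The single ranking found in [1] for bicriteria problems is the first case of the sharp bound $m!/2$ for convex problems. Linear problems of polynomial size attain it, so a method that examines the occurring rankings one at a time can need $m!/2$ steps on a short input. In every extremal problem, only the identities of the worst off and the best off decide whether a ranking occurs. Solutions with widely spread inequality display a much smaller fraction of the rankings.

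Two questions remain open. Corollary 2.1 characterizes the possible subsets of $\mathcal R$, but not the sets that can equal $\mathcal R$. We also do not know whether the logarithmic factor in Proposition 5.2 can be removed.

## REFERENCES

1. M. M. Kostreva and W. Ogryczak, Linear optimization with multiple equitable criteria, *RAIRO Oper. Res.* 33 (1999) 275–297.
2. M. M. Kostreva, W. Ogryczak and A. Wierzbicki, Equitable aggregations and multiple criteria analysis, *European J. Oper. Res.* 158 (2004) 362–377.
3. D. Baatar and M. M. Wiecek, Advancing equitability in multiobjective programming, *Comput. Math. Appl.* 52 (2006) 225–234.
4. G. Eichfelder, Ö. Karsu and F. Ulus, A multiobjective optimization perspective on equitability, arXiv:2612.07115 (2026).
5. S. Gupta, J. Moondra and M. Singh, Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees, arXiv:2311.03230 (2023).
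6. S. N. Afriat, The construction of utility functions from expenditure data, *Internat. Econom. Rev.* 8 (1967) 67–77.
7. E. L. Lehmann, Some concepts of dependence, *Ann. Math. Statist.* 37 (1966) 1137–1153.
8. B. Gärtner, C. Helbling, Y. Ota and T. Takahashi, Large shadows from sparse inequalities, arXiv:1308.2495 (2013).
9. E. Balas, Disjunctive programming: properties of the convex hull of feasible points, *Discrete Appl. Math.* 89 (1998) 3–44.
10. N. Ailon, M. Charikar and A. Newman, Aggregating inconsistent information: ranking and clustering, *J. ACM* 55 (2008), Article 23.
11. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press (2013).
12. R. Ahlswede and P. Gács, Spreading of sets in product spaces and hypercontraction of the Markov operator, *Ann. Probab.* 4 (1976) 925–939.
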